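# Fiducial inference for the number of population components in principal component regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized fiducial distribution for the number of components in principal component regression was designed for responses generated by the leading components of the *sample*. This paper asks what it does when the response is generated by the leading $k_0$ components of the *population*. We assume Gaussian data, and hold $k_0$, the standardized coefficients and the noise level fixed. If $k_0>1$, we also assume that the first $k_0-1$ eigenvalues lie well above both the $k_0$th and the phase transition threshold. The dimension and the covariance matrix are otherwise arbitrary. Let $\epsilon$ be the relative margin by which the $k_0$th eigenvalue exceeds the threshold. We prove that the fiducial distribution concentrates on $k_0$ if and only if $\epsilon\sqrt{\log n}\to+\infty$. If $\epsilon\sqrt{\log n}\to0$ and the population spectrum has a relative gap bounded away from zero after the $k_0$th eigenvalue, the distribution concentrates on models whose size has order $n/(\log n)^{3/2}$. Raising the penalty from $\log n$ to $n^{2/3}$ gives consistency whenever $n^{1/3}\epsilon\to+\infty$, and no diverging penalty of another order does so. The proofs rest on a finite-sample estimate for the resolvent of a Wishart matrix at its upper edge, which holds with an absolute constant for every population spectrum.

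**Keywords and phrases:** Fiducial inference, high-dimensional data, model dimension selection, phase transition, spiked covariance.

## 1. Introduction

Principal component (PC) regression is a classical way to fit a linear model $y=X\beta+\sigma\omega$ with many predictors (Hotelling, 1957; Jolliffe, 1982). Here $y$ holds $n$ responses, $X$ is an $n\times p$ design matrix, and $\omega\sim N(0,I_n)$ is independent of $X$. One regresses $y$ on the first $k$ left singular vectors $u_1,\dots,u_k$ of $X$, so the main decision is the value of $k$. Wu *et al.* (2021) measured the uncertainty in this decision by a generalized fiducial distribution $r(k)$. Their consistency theorem assumes that $E(y\mid X)$ lies in the span of $u_1,\dots,u_{k_0}$.

That assumption concerns the components of the sample. It makes $\beta$ depend on $X$, and in general it ceases to hold when a row is added or deleted. Someone who reports that a response is driven by $k_0$ components usually has the population in mind. Does $r(k)$ find that number?

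The population model is as follows. The rows of $X$ are i.i.d. $N(0,\Sigma)$, and $\Sigma$ has eigenvalues $\theta_1\ge\dots\ge\theta_p>0$. Let $z_j$ be the vector of scores on the $j$th eigenvector of $\Sigma$, divided by $\sqrt{\theta_j}$. The $z_j$ are independent $N(0,I_n)$ vectors, and $XX^T=\sum_j\theta_jz_jz_j^T$. We assume

$$y=Zb+\sigma\omega,\qquad Z=(z_1,\dots,z_{k_0}),\qquad b_{k_0}\ne0. \tag{1}$$

The quantities $k_0\ge1$, $b$ and $\sigma>0$ are fixed, while $p>k_0$ and $\Sigma$ may depend on $n$. Define the *threshold* $\tau>\theta_{k_0+1}$ and the *margin* $\epsilon\in(-\infty,1)$ by

$$\sum_{j>k_0}\frac{\theta_j^2}{(\tau-\theta_j)^2}=n,\qquad \epsilon=1-\frac{\tau}{\theta_{k_0}}. \tag{2}$$

Our only standing condition on $\Sigma$ is that, for some fixed $\kappa>0$,

$$\theta_{k_0-1}\ge(1+\kappa)\max(\theta_{k_0},\tau)\qquad\text{if }k_0\ge2. \tag{3}$$

For $k_0=1$ there is no condition.

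The number $\tau$ is the familiar level above which a population eigenvalue separates from the sample spectrum (Baik *et al.*, 2005; Paul, 2007; Bai and Yao, 2012). Information criteria for counting such eigenvalues, without a response, were studied by Bai *et al.* (2018) and Chakraborty *et al.* (2020). For PC regression with a random design, Green and Romanov (2024) and Kim *et al.* (2026) analyzed the risk at a given cutoff.

The work closest to ours is Bloemendal *et al.* (2016). They discovered that an eigenvalue near the threshold biases the *non-outlier* sample eigenvectors toward its own direction, by a factor of order $\epsilon^{-2}$ (their Theorems 2.17 and 2.20). This is the mechanism behind our results. They allow non-Gaussian data, but require that $\Sigma-I$ have bounded rank and that $\log p\asymp\log n$. Extensions to other spectra (Knowles and Yin, 2017; Ding and Yang, 2021) assume a regular spectral edge. The simultaneous bounds in these works lose a small power of $n$, which is more than the whole fiducial penalty. Seo (2026) studies eigenvector projections in ultra-high dimensions. Bandeira *et al.* (2024) allow arbitrary Gaussian matrices, with an error at the edge that is of order $n^{-1/4}$, up to logarithms, in the square isotropic case.

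This paper answers the question under (1) and (3). The fiducial distribution is consistent exactly when $\epsilon\sqrt{\log n}\to+\infty$. At the threshold it can overestimate $k_0$ by nearly the sample size. Among diverging penalties, those of order $n^{2/3}$ are the only ones that work for all margins $\epsilon\gg n^{-1/3}$. To obtain these results we prove bounds on Gaussian PC scores that need no edge regularity and no relation between $p$ and $n$, and that lose neither powers of $n$ nor logarithms.

## 2. An introduction to fiducial selection of the number of components

Generalized fiducial inference turns a data generating equation into a distribution on its parameters, by solving the equation with a fresh copy of the noise. When models of different dimensions compete, each parameter is charged a factor $e^{-\lambda/2}$ (Hannig *et al.*, 2016). We call $\lambda$ the *penalty*.

Let $\ell_1\ge\dots\ge\ell_n$ be the eigenvalues of $K=XX^T$, with orthonormal eigenvectors $u_1,\dots,u_n$. Put $\mathrm{RSS}_k=\sum_{j>k}(u_j^Ty)^2$. The fiducial distribution derived by Wu *et al.* (2021) is

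$$r(k)=\frac{R(k)}{\sum_{k'}R(k')},\qquad R(k)=e^{-\lambda(k+1)/2}\,\Gamma\Big(\frac{n-k}2\Big)(\pi\,\mathrm{RSS}_k)^{-(n-k-1)/2}, \tag{4}$$

with $\lambda=\log n$. Their theorem restricts the candidates to $k=o(n)$, whereas their algorithm uses all of them. We follow the algorithm and allow $0\le k\le\min(p,n-1)$.

Throughout, $\lambda$ is deterministic and tends to infinity with $n$. We call $r$ *consistent* if $r(k_0)\to1$ in probability. We write $a\ll a'$ for $a=o(a')$, and "w.h.p." for "with probability tending to one".

## 3. Population components in the sample basis

The weights (4) depend on the signal through the vectors

$$q_j=Z^Tu_j\in\mathbb R^{k_0}.$$

If sample and population components coincided, $q_j$ would vanish for $j>k_0$. To describe what happens instead, define

$$D(s)=n-\sum_{j>k_0}\Big\{\frac{(1-s)\theta_j}{\tau-(1-s)\theta_j}\Big\}^2,\qquad 0\le s\le1.$$

This function is increasing and concave, with $D(0)=0$ and $D(1)=n$. Hence

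$$ns\le D(s)\le n,\qquad D(s)/s\ \text{ is nonincreasing}. \tag{5}$$

Our main tool is the following inequality, proved in Appendix A.

**Theorem 3.1.** *Let $B=\sum_j\theta_jz_jz_j^T$ be any nonempty finite sum with $\theta_j>0$ and independent $z_j\sim N(0,I_n)$. Given $v>0$, let $t>\|B\|$ solve $\operatorname{tr}(tI-B)^{-2}=v^2$, and let $g_*\in(0,1/\max_j\theta_j)$ solve $\Psi(g_*)=n$, where*

$$\Psi(x)=\frac{x^2}{v^2}+\sum_j\Big(\frac{\theta_jx}{1-\theta_jx}\Big)^2.$$

*There is an absolute constant $C$ such that, for all $L>0$,*

$$P\big\{|\operatorname{tr}(tI-B)^{-1}-g_*|\ge Lv\big\}\le C/L.$$

The point $t$ is random and can be arbitrarily close to the largest eigenvalue. The use of such a point is inspired by the barrier method of Batson *et al.* (2012) and Srivastava and Vershynin (2013), which controls the trace of the resolvent. We fix the trace of its square instead. Gaussian integration by parts then leads to a monotone equation, which stays stable at the edge.

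The next theorem, proved in Appendix B, describes the scores.

**Theorem 3.2.** *Assume the Gaussian design of Section 1, condition (3), $\epsilon>0$ and $\epsilon^2D(\epsilon)\to\infty$. Then, with $e_{k_0}=(0,\dots,0,1)^T$,*

$$q_{k_0}=\pm\sqrt{D(\epsilon)}\,\{e_{k_0}+o_P(1)\}, \tag{6}$$

$$\max_{k_0<J\le n}\ \frac1{J-k_0}\sum_{j=k_0+1}^{J}\|q_j\|^2=O_P(\epsilon^{-2}). \tag{7}$$

By (5), the conditions on $\epsilon$ hold whenever $n^{1/3}\epsilon\to+\infty$. Formula (6) has the form known from the spiked model (Paul, 2007; Benaych-Georges and Nadakuditi, 2011). The new features are its range of validity and the simultaneous bound (7).

## 4. Theoretical properties

Our main result is a necessary and sufficient condition for each individual sequence of covariance matrices. The proofs for this section are in Appendices C to E.

**Theorem 4.1.** *Assume (1) and (3). Let $\lambda\to\infty$ with $\lambda\ll D(\lambda^{-1/2})$. This holds for every $\Sigma$ if $\lambda\ll n^{2/3}$, and in particular if $\lambda=\log n$. Then the following are equivalent:*

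1. *$r$ is consistent;*
2. *$k_0$ has the highest fiducial probability w.h.p.;*
3. *$\epsilon\sqrt\lambda\to+\infty$.*

We remark that the default penalty resolves the threshold very slowly. The quantity $1/\sqrt{\log n}$ equals $0.47$ at $n=100$ and $0.27$ at $n=10^6$. Inside this window the failure can be severe.

**Theorem 4.2.** *Assume (1), (3) and $\theta_{k_0}\ge(1+\kappa)\theta_{k_0+1}$. Suppose that $\lambda\to\infty$, $\lambda\ll n^{2/3}$ and $\epsilon\sqrt\lambda\to0$. For every $\delta>0$ there are constants $0<c_1<C_1$ such that, for all large $n$, with probability at least $1-\delta$,*

$$\sum_{c_1n\lambda^{-3/2}\le k\le C_1n\lambda^{-3/2}}r(k)\ \ge\ 1-\exp(-c_1n/\sqrt\lambda).$$

Wu *et al.* (2021) form a 95% confidence set from the most probable values of $k$. Every member of that set has fiducial probability at least $0.05/n$. Under the conditions of Theorem 4.2, its coverage of the population value $k_0$ therefore tends to zero.

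Theorem 3.2 also suggests a remedy. The penalty should exceed the leakage $\epsilon^{-2}$ and stay below the signal $D(\epsilon)\ge n\epsilon$. These two bounds meet at $\epsilon=n^{-1/3}$.

**Theorem 4.3.** *Assume (1) and $\lambda\to\infty$. Then $r$ is consistent for every sequence of covariance matrices satisfying (3) and $n^{1/3}\epsilon\to+\infty$ if and only if $\lambda\asymp n^{2/3}$. For any fixed $A>0$, no diverging penalty gives consistency for all sequences satisfying (3) and $\liminf n^{1/3}\epsilon\ge A$.*

This penalty requires no knowledge of $\Sigma$ and does not depend on $p$. The optimality statement concerns the family (4), and not all possible estimators of $k_0$.

## 5. Examples

Take $k_0=1$ and $\theta_2=\dots=\theta_p=1$, so that $\tau=1+\sqrt{(p-1)/n}$.

*Two predictors.* Let $p=2$ and $\theta_1=1+d$. If $d\gg n^{-1/2}$, then $D(\epsilon)=n-d^{-2}$, and by (6) the squared cosine between $u_1$ and $z_1$ tends to one. Yet the default fiducial distribution is consistent only if $d\gg(\log n)^{-1/2}$. Estimating the relevant component consistently is thus not enough for selecting the right dimension.

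*Proportional dimensions.* Let $p=n+1$ and $\theta_1=2+n^{-1/4}$. The response depends on one component, whose variance is more than twice that of any other. Here $\tau=2$ and $\epsilon\sim n^{-1/4}/2$. With $\lambda=\log n$, the fiducial distribution concentrates on model sizes of order $n/(\log n)^{3/2}$. With $\lambda=n^{2/3}$, it concentrates on $k=1$.

*Ultra-high dimensions.* Let $p=n^2+1$ and $\theta_1=\sqrt n$, so that $\epsilon=-n^{-1/2}$. The ratio $\theta_1/\theta_2$ diverges, but Theorem 4.2 still applies, and the default model size again has order $n/(\log n)^{3/2}$.

## 6. Conclusion

Under (1) and (3), this paper determined exactly when the fiducial distribution of Wu *et al.* (2021) recovers the number of relevant population components. It also found the order of the selected dimension at the threshold when there is a population eigengap, and identified $n^{2/3}$ as the order of penalty that works for all margins $\epsilon\gg n^{-1/3}$.

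These results do not conflict with the theory for sample components. The additional components selected near the threshold carry real signal that has leaked from the relevant one. We therefore make no claim that the larger penalty improves prediction. Non-Gaussian designs, growing $k_0$, and near ties that violate (3) are not covered.

## Appendix A: Proof of Theorem 3.1

In this appendix $c$ and $C$ are positive absolute constants. Write $G=(tI-B)^{-1}$ and $g=\operatorname{tr}G$, so that $\|G\|\le v\le g$ and $v^2\le g\|G\|$. Fix one term $\theta zz^T$ of $B$, dropping its index $j$, and put

$$m=1+\theta z^TGz,\qquad w=z^TG^2z.$$

Let $B_0=B-\theta zz^T$. For $x>\|B_0\|$ let $G_0(x)=(xI-B_0)^{-1}$ and $a(x)=z^TG_0(x)z$. The function $a$ is convex and decreasing, and $\theta a(t)<1$ because $t>\|B\|$. By the Sherman–Morrison formula, $G-G_0(t)$ is positive semidefinite of rank one, and

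$$m=\frac1{1-\theta a(t)},\qquad w=|a'(t)|m^2,\qquad \|G-G_0(t)\|=\theta|a'(t)|m\le v. \tag{8}$$

**Lemma A.1.** *If $g_0>0$ and $\delta=1-\theta g_0\ge\theta v$, then $E[m;\,g\le g_0]\le34/\delta$ and $E[w;\,g\le g_0]\le36v^2/\delta^2$.*

*Proof.* Condition on $B_0$ and put $d=\delta/(4\theta)$. Let $x_0$ be the smallest $x>\|B_0\|$ with $\operatorname{tr}G_0(x)\le g_0$ and $\operatorname{tr}G_0(x)^2\le v^2$. On the event $g\le g_0$ we have $t\ge x_0$. We split this event in two.

If $a(t)\le g_0+2d$, then $m\le2/\delta$ and $w\le4|a'(x_0)|/\delta^2$. Moreover $E|a'(x_0)|\le v^2$.

If $a(t)>g_0+2d$, convexity gives $a(x)>g_0+d$ for $t\le x\le t+d/|a'(t)|$. Thus $d/|a'(t)|$ is at most the length of the set $\{x\ge x_0:a(x)>g_0+d\}$. By Chebyshev's inequality, the expected length is at most

$$\int_{x_0}^\infty\frac{2\operatorname{tr}G_0(x)^2}{\{g_0+d-\operatorname{tr}G_0(x)\}^2}\,dx\le\frac2d,$$

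since the derivative of $\operatorname{tr}G_0$ is $-\operatorname{tr}G_0^2$. The expectation of $1/|a'(t)|$ over this part is therefore at most $32\theta^2/\delta^2$. By (8), $m\le v/(\theta|a'(t)|)$ and $w\le v^2/(\theta^2|a'(t)|)$. Adding the two parts proves the lemma. $\square$

**Lemma A.2.** *Let $\phi=\phi(g)$ be a nonnegative $C^1$ function of $g$. Put $\Phi=\phi+v|\phi'|$ and $V=\sum_j\theta_j^2w_j$. Then*

$$\big|E[\phi\{(1-\theta g)m-1\}]\big|\le2\theta v\,E[\Phi m], \tag{9}$$

$$\big|E[\phi\{(1-\theta g)w-v^2m\}]\big|\le2\theta v\,E[\Phi w], \tag{10}$$

$$\big|E[\phi\,(nv^2-g^2-g^2V)]\big|\le5v\,E[\Phi gV]. \tag{11}$$

*Proof.* We use Stein's (1981) identity $E[z^TF(z)]=E[\operatorname{div}F(z)]$. It holds for $C^1$ fields that grow at most polynomially together with their derivatives. This is the case below, since $t$ is smooth in $z$, $\|G\|\le v$ and $g\le\sqrt n\,v$.

Put $Q=G^3/\operatorname{tr}G^3$. Differentiating the constraint $\operatorname{tr}G^2=v^2$ with respect to $z$ gives $\nabla t=2\theta Qz$. From $dG=G(dB-dt\,I)G$ we then obtain

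$$\begin{aligned}
\nabla g&=2\theta(G^2-v^2Q)z,\\
\operatorname{div}(Gz)&=gm+\theta z^T(I-2Q)G^2z,\\
\operatorname{div}(G^2z)&=v^2m+\theta gw+2\theta z^T(I-2Q)G^3z.
\end{aligned}$$

All these matrices commute, $\|I-2Q\|\le1$, and $\|G^2-v^2Q\|\le v^2$. The fields $F=\theta\phi Gz$ and $F=\phi G^2z$ now give (9) and (10).

For (11), take $F=\phi\,(gG^2-v^2G)z$. Its divergence is

$$\phi\{g\operatorname{div}(G^2z)-v^2\operatorname{div}(Gz)\}+\phi\,\nabla g^TG^2z+\phi'\,\nabla g^T(gG^2-v^2G)z.$$

The first term differs from $\theta\phi g^2w$ by at most $3\theta\phi gvw$. The second has absolute value at most $2\theta\phi gvw$. Both $G^3$ and $v^2QG$ lie between $0$ and $gG^2$, the latter because $QG\preceq G^2/\|G\|$. Hence the third term has absolute value at most $4\theta|\phi'|gv^2w$.

Multiply Stein's identity by $\theta_j$ and sum over $j$. Since $B=tI-G^{-1}$,

$$\sum_j\theta_jz_j^T(gG^2-v^2G)z_j=\operatorname{tr}\{(gG^2-v^2G)B\}=nv^2-g^2,$$

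and (11) follows. $\square$

*Proof of Theorem 3.1.* It suffices to show $P(|g-g_*|\ge4Lv)\le C/L$ for $L\ge10$. The function $\Psi$ is convex, with

$$\Psi'(x)=\frac{2x}{v^2}+\sum_j\frac{2\theta_j^2x}{(1-\theta_jx)^3}.$$

Below, $0\le\phi\le1$, $|\phi'|\le2/v$, $\bar\phi=E\phi$ and $\delta_j=1-\theta_jg_0$. We will use the identity $\theta_jg_0^2/\delta_j^3+g_0/\delta_j^2=g_0/\delta_j^3$.

**Case 1: the lower tail.** Let $g_0=g_*-Lv$, which we may assume positive. Then $\delta_j\ge L\theta_jv$. Choose $\phi=1$ below $g_0-v$ and $\phi=0$ above $g_0$. By Lemma A.1, (9) and (10),

$$\delta_jE[\phi m_j]\le\bar\phi+\frac{C\theta_jv}{\delta_j},\qquad E[\phi w_j]\le v^2\Big(\frac{\bar\phi}{\delta_j^2}+\frac{C\theta_jv}{\delta_j^3}\Big).$$

By (11) and Lemma A.1,

$$\bar\phi\,(nv^2-g_0^2)\le g_0^2E[\phi V]+Cg_0v^3\sum_j\theta_j^2/\delta_j^2.$$

Together these give $\bar\phi\{n-\Psi(g_0)\}\le Cv\Psi'(g_0)$. Convexity gives $n-\Psi(g_0)\ge Lv\Psi'(g_0)$. Thus $P(g\le g_0-v)\le\bar\phi\le C/L$.

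**Case 2: the upper tail, when $\theta_j(g_*+2Lv)\le1$ for all $j$.** Let $g_0=g_*+Lv$, so that again $\delta_j\ge L\theta_jv$. Choose $\phi=0$ below $g_0$ and $\phi=1$ above $g_0+v$. Bound the terms containing $\phi'$ by Lemma A.1, applied at $g_0+v$. Then (9) and (10) give

$$(\delta_j+2\theta_jv)E[\phi m_j]\ge\bar\phi-\frac{C\theta_jv}{\delta_j},\qquad(\delta_j+2\theta_jv)E[\phi w_j]\ge v^2E[\phi m_j]-\frac{C\theta_jv^3}{\delta_j^2}.$$

Hence $E[\phi w_j]\ge v^2(\bar\phi/\delta_j^2-C\theta_jv/\delta_j^3)$. Since $g_0\ge10v$, (11) gives

$$\bar\phi\,(nv^2-g_0^2)\ge g_0(g_0-5v)E[\phi V]-Cg_0v^3\sum_j\theta_j^2/\delta_j^2.$$

It follows that $\bar\phi\{\Psi(g_0)-n\}\le Cv\Psi'(g_0)$. On the other hand,

$$\Psi(g_0)-n\ge\tfrac12Lv\,\Psi'(g_0-Lv/2)\ge cLv\Psi'(g_0),$$

because $g_0-Lv/2\ge g_0/2$ and $\delta_j+\theta_jLv/2\le3\delta_j/2$. Thus $P(g\ge g_0+v)\le C/L$.

**Case 3: the upper tail, when $\theta(g_*+2Lv)>1$ for some term $\theta zz^T$.** Define $x_1$, a function of $B_0$, by $\operatorname{tr}G_0(x_1)=1/\theta+Lv$. If $g\ge g_*+4Lv$, then (8) gives $\operatorname{tr}G_0(t)\ge g-v\ge1/\theta+Lv$, so $x_1\ge t$. Consequently $\operatorname{tr}G_0(x_1)^2\le v^2$ and $a(x_1)<1/\theta$. By Chebyshev's inequality given $B_0$, these two inequalities hold together with probability at most $2/L^2$. $\square$

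## Appendix B: Proof of Theorem 3.2

Rescaling $X$ changes neither $u_j$ nor $z_j$, so from now on $\tau=1$. Constants may depend on $k_0,b,\sigma,\kappa$ and on other quantities declared fixed. If $k_0=1$, set $\kappa=1$.

Put $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_{k_0})$ and $\epsilon_a=1-1/\theta_a$. Then $\Theta^{-1}=I-\operatorname{diag}(\epsilon_a)$ and $\epsilon_{k_0}=\epsilon$. With $s_0=\kappa/\{4(1+\kappa)\}$, condition (3) gives

$$\epsilon_a\ge4s_0,\qquad\epsilon_a-\epsilon\ge4s_0(1-\epsilon)\qquad(a<k_0). \tag{12}$$

Let $B=\sum_{j>k_0}\theta_jz_jz_j^T$ have eigenvalues $\mu_1\ge\dots\ge\mu_n$. It is independent of $Z$, and $K=B+Z\Theta Z^T$. By interlacing, $\ell_{k_0+i}\le\mu_i\le\ell_i$. Also $q_j=0$ for $j>p$.

For $t>\mu_1$ write $G(t)=(tI-B)^{-1}$ and $M(t)=Z^TG(t)Z$. We use two standard facts about finite-rank perturbations. Sylvester's law of inertia gives

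$$\#\{j:\ell_j>t\}=\#\{\text{positive eigenvalues of }M(t)-\Theta^{-1}\}. \tag{13}$$

If $\Theta^{-1}-M(t)$ is invertible, Woodbury's formula gives

$$\begin{aligned}(tI-K)^{-1}&=G+GZ(\Theta^{-1}-M)^{-1}Z^TG,\\(tI-K)^{-1}Z&=GZ(\Theta^{-1}-M)^{-1}\Theta^{-1}.\end{aligned} \tag{14}$$

For $0<s<1$ define

$$N(s)=s^2D(s),\qquad v_s=\frac{1-s}{\sqrt{D(s)}}=\frac{s(1-s)}{\sqrt{N(s)}}.$$

By (5), $N(s)\ge ns^3$ and $4N(s)\le N(2s)\le8N(s)$. Let $t_s>\mu_1$ solve $\operatorname{tr}G(t_s)^2=v_s^2$. As $s$ increases, $v_s$ decreases from $\infty$ to $0$ and $t_s$ increases. Put $G_s=G(t_s)$, $g_s=\operatorname{tr}G_s$ and $M_s=M(t_s)$.

For $v=v_s$ we have $g_*=1-s$ in Theorem 3.1. Given $B$, the matrix $M_s$ has mean $g_sI$ and entries of variance at most $2v_s^2$. Hence

$$\Delta_s:=|g_s-(1-s)|+\|M_s-(1-s)I\|\quad\text{satisfies}\quad P(\Delta_s\ge Lv_s)\le C/L. \tag{15}$$

The mean value theorem gives, for $s<s'$,

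$$v_{s'}^2(t_{s'}-t_s)\le g_s-g_{s'}\le v_s^2(t_{s'}-t_s). \tag{16}$$

We claim that

$$\|G_s\|=o_P(v_s)\quad\text{and}\quad Z^TG_s^2Z=v_s^2\{I+o_P(1)\}\qquad\text{if }N(s)\to\infty. \tag{17}$$

Indeed, $\tilde s=s-s(1-s)/2$ satisfies $v_{\tilde s}\le3v_s\ll s-\tilde s$. By (15) and (16), w.h.p. $\|G_s\|\le1/(t_s-t_{\tilde s})\le18v_s^2/(s-\tilde s)\ll v_s$. The second claim follows from Chebyshev's inequality, since $\operatorname{tr}G_s^4\le\|G_s\|^2v_s^2$.

Let $\xi_i\in\mathbb R^{k_0}$ be the rows of $Z$ in an eigenbasis of $B$. They are i.i.d. standard normal vectors, independent of $B$. The strong law gives

$$W:=\max_JJ^{-1}\sum_{i\le J}\|\xi_i\|^2=O_P(1).$$

Summation by parts shows that $\sum_i\gamma_i\|\xi_i\|^2\le W\sum_i\gamma_i$ for nonincreasing $\gamma_i\ge0$. In particular $\|G_sZ\|_F^2\le Wv_s^2$.

For $t>\mu_{J+1}$ put $M^J(t)=\sum_{i>J}\xi_i\xi_i^T/(t-\mu_i)$. The same inequality and Cauchy–Schwarz give $\|M_s-M^J(t_s)\|\le W\sqrt J\,v_s$. Let $\mathcal E_s=\{\Delta_s\le s/16\}$, so that $P(\mathcal E_s^c)\le CN(s)^{-1/2}$. For fixed $A\ge1$, on $\mathcal E_s\cap\{W\le A\}$,

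$$M^J(t_s)\succeq(1-5s/4)I\qquad\text{for all }J\le N(s)/(8A)^2. \tag{18}$$

**Lemma B.1.** *Let $J<n$ and $\delta>0$. Let $\mathcal J$ be a set of indices $j\le\min(J,p)$ for which $M^J(\ell_j)-\Theta^{-1}\succeq\delta I$. Then $\sum_{j\in\mathcal J}\|\Theta q_j\|^2\le WJ/\delta^2$.*

*Proof.* Almost surely the nonzero $\mu_i$ are distinct, so $\ell_j>\mu_{J+1}$ for $j\le\min(J,p)$. Let $\Pi$ project on the first $J$ eigenvectors of $B$. The equation $(\ell_jI-B)u_j=Z\Theta q_j$ gives $Z^T(I-\Pi)u_j=M^J(\ell_j)\Theta q_j$. Equivalently,

$$\{\Theta^{-1}-M^J(\ell_j)\}\Theta q_j=Z^T\Pi u_j.$$

Finally, $\sum_j\|Z^T\Pi u_j\|^2=\|\Pi Z\|_F^2\le WJ$. $\square$

**Lemma B.2.** *Let $0<s\le s_0$ and $2|\epsilon|\le s$. On $\mathcal E_s\cap\mathcal E_{2s}\cap\{W\le A\}$,*

$$\sum_{j=k_0}^J\|q_j\|^2\le CD(s)\qquad\text{for all }J\le N(s)/(8A)^2.$$

*Proof.* By (16), $d:=t_{2s}-t_s\le10sD(s)$. The matrix $M_s-\Theta^{-1}$ is within $s/16$ of $\operatorname{diag}(\epsilon_a-s)$. By (12), it has exactly $k_0-1$ positive eigenvalues, and its inverse has norm at most $3/s$. Thus $\ell_{k_0}<t_s$. By (14), the indices with $t_s-6d<\ell_j<t_s$ contribute at most

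$$36d^2\,\|(t_sI-K)^{-1}Z\|_F^2\le Cd^2v_s^2/s^2\le CD(s).$$

For the other indices $k_0\le j\le\min(J,p)$ we have $\mu_{J+1}<\ell_j\le t_s-6d$. Each function $1/(t-\mu_i)$ with $i>J$ is convex and decreasing for $t>\mu_{J+1}$. Also $M^J(t_{2s})\preceq M_{2s}\preceq(1-7s/4)I$. With (18), this gives

$$M^J(\ell_j)\succeq M^J(t_s)+6\{M^J(t_s)-M^J(t_{2s})\}\succeq(1+7s/4)I.$$

Since $\Theta^{-1}\preceq(1+s/2)I$, Lemma B.1 bounds the contribution of these indices by $CJ/s^2\le CD(s)$. $\square$

*Proof of (6).* Put $\rho=\epsilon(1-\epsilon)$ and $s_\pm=\epsilon\pm h\rho$, with $0<h<s_0$ fixed. By (5), $N(s_\pm)\to\infty$ and $v_{s_\pm}=\{1+O(h)\}v_\epsilon\ll\rho$. Therefore (12), (13) and (15) give $t_{s_-}<\ell_{k_0}<t_{s_+}$ w.h.p.

Both $M(t)$ and $Z^TG(t)^2Z$ decrease in $t$. Using (15) and (17) at $s_\pm$, and recalling that $h$ is arbitrarily small, we get

$$M(\ell_{k_0})=(1-\epsilon)I+o_P(\rho),\qquad Z^TG(\ell_{k_0})^2Z=v_\epsilon^2\{I+o_P(1)\}.$$

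Put $\alpha=\Theta q_{k_0}$. The eigenvector equation and $\|u_{k_0}\|=1$ now give, w.h.p.,

$$u_{k_0}=G(\ell_{k_0})Z\alpha,\qquad\|\alpha\|=\{1+o_P(1)\}/v_\epsilon,\qquad\ell_{k_0}>t_{\epsilon/2}. \tag{19}$$

Moreover $\{M(\ell_{k_0})-\Theta^{-1}\}\alpha=0$, so (12) gives $\alpha_a=o_P(\|\alpha\|)$ for $a<k_0$. The largest diagonal entry of $\Theta^{-1}$ is the last one, $1-\epsilon$, and $(1-\epsilon)/v_\epsilon=\sqrt{D(\epsilon)}$. This proves (6). $\square$

*Proof of (7).* Fix $A$ and work on $\{W\le A\}$. The events $\mathcal E_s$ with $s=2^i\epsilon<1$, $i\ge-1$, hold together with probability at least $1-CN(\epsilon)^{-1/2}\to1$. We show that on these events $\sum_{j=k_0+1}^J\|q_j\|^2\le CJ/\epsilon^2$ for all $J$. This suffices, since $W=O_P(1)$ and $J\le(k_0+1)(J-k_0)$.

**Case 1: $J\le N(\epsilon/2)/(8A)^2$.** For $k_0<j\le\min(J,p)$ we have $\ell_j\le\mu_1<t_{\epsilon/2}$. By (18), $M^J(\ell_j)-\Theta^{-1}\succeq(3\epsilon/8)I$, and Lemma B.1 applies.

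**Case 2: $J>N(\epsilon/2)/(8A)^2$.** Take the smallest $s=2^i\epsilon\le s_0$, $i\ge1$, with $J\le N(s)/(8A)^2$. Then $N(s)\le CJ$, and Lemma B.2 gives the bound $CN(s)/s^2\le CJ/\epsilon^2$. If no such $s$ exists, then $J\ge cN(s_0/4)\ge cn$, and the sum is at most $\|Z\|_F^2\le An\le CJ$. $\square$

## Appendix C: Proof of Theorem 4.1

Write $f_j=u_j^TZb=b^Tq_j$.

**Lemma C.1.** *Let $\lambda\to\infty$. W.h.p., for all $k\le k_0$ and $k<J\le\min(p,n/2)$,*

$$c\sum_{j=k+1}^Jf_j^2-\lambda(J-k)\le\log\frac{R(J)}{R(k)}\le C\sum_{j=k+1}^Jf_j^2-\frac\lambda4(J-k), \tag{20}$$

*and $\sum_{J>n/2}R(J)\le e^{-n\lambda/8}\min_{k\le k_0}R(k)$.*

*Proof.* Given $X$, $\mathrm{RSS}_k/\sigma^2$ is noncentral chi-squared with $m=n-k$ degrees of freedom. We have $P(\chi_m^2\le mx)\le(ex)^{m/2}$ for $0<x<1$. Hence, with probability at least $1-ne^{-n/2}$,

$$\mathrm{RSS}_k\ge\sigma^2m\,e^{-1-n/m}\qquad\text{for all }k. \tag{21}$$

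Also $\mathrm{RSS}_0\le Cn$ w.h.p., so $\mathrm{RSS}_k\asymp n$ uniformly for $k\le n/2$. From (4),

$$\log\frac{R(k)}{R(k-1)}=-\frac\lambda2+\log\frac{\Gamma(m/2)\sqrt{\pi\,\mathrm{RSS}_k}}{\Gamma((m+1)/2)}+\frac m2\log\Big\{1+\frac{(u_k^Ty)^2}{\mathrm{RSS}_k}\Big\}.$$

For $k\le n/2$, the middle term is bounded, and the last lies between two positive constant multiples of $(u_k^Ty)^2$. Now $u_k^Ty=f_k+\sigma u_k^T\omega$, and $\max_JJ^{-1}\sum_{j\le J}(u_j^T\omega)^2=O_P(1)=o_P(\lambda)$. Summing proves (20).

Stirling's formula and (21) give $R(J)\le e^{Cn-\lambda J/2}$ for every $J$. Stirling's formula and $\mathrm{RSS}_0\le Cn$ give $R(k)\ge e^{-Cn-C\lambda}$ for $k\le k_0$. The last claim follows. $\square$

**Sufficiency.** We prove the more general statement that, under (1) and (3),

$$\epsilon\sqrt\lambda\to+\infty\ \text{ and }\ \lambda\ll D(\epsilon)\quad\text{imply that $r$ is consistent}. \tag{22}$$

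These conditions give $N(\epsilon)\to\infty$, so Theorem 3.2 applies. By (6), $f_{k_0}^2/\lambda\to\infty$ in probability. Hence (20) gives $R(k)/R(k_0)\to0$ in probability for $k<k_0$. By (7) and (20), w.h.p. $R(J)/R(k_0)\le e^{-\lambda(J-k_0)/8}$ for all $k_0<J\le\min(p,n/2)$. Lemma C.1 handles larger $J$, which proves (22).

Under the hypothesis of Theorem 4.1, statement 3 gives $D(\epsilon)\ge D(\lambda^{-1/2})\gg\lambda$ for large $n$. Thus 3 implies 1. Clearly 1 implies 2.

**Necessity.** Suppose that 3 fails, and pass to a subsequence on which $\epsilon\sqrt\lambda\to\nu\in[-\infty,\infty)$. Let $\mathcal M$ be the event that $k_0$ maximizes $R$, the conclusions of Lemma C.1 hold, and $\|Zb\|^2\le2n\|b\|^2$. It suffices to show $\limsup P(\mathcal M)<1$.

On $\mathcal M$ we have $f_{k_0}^2\ge c\lambda$ and $\sum_{j=k_0+1}^Jf_j^2\le C\lambda(J-k_0)$ for all $k_0<J\le n$. For $J\le\min(p,n/2)$ this is (20). For larger $J$ it follows from $f_j=0$ when $j>p$, and from $\sum_jf_j^2\le Cn$.

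The point $t_s$ is independent of $Z$, so $\Theta^{-1}-M_s$ is almost surely invertible. By (14),

$$x_s:=(t_sI-K)^{-1}Zb=G_sZ\psi_s,\qquad\text{where}\quad(\Theta^{-1}-M_s)\psi_s=\Theta^{-1}b. \tag{23}$$

The coordinates of $x_s$ are $u_j^Tx_s=f_j/(t_s-\ell_j)$. If $k_0>1$, then (12), (13), (15) and (16) give $\ell_{k_0-1}>t_{2s_0}\ge t_{s_0}+cn$ w.h.p. Thus w.h.p., for $s\le s_0$,

$$\sum_{j<k_0}(u_j^Tx_s)^2\le C/n\le Cv_s^2. \tag{24}$$

On $\mathcal M$, interlacing and summation by parts give

$$\sum_{j>k_0}(u_j^Tx_s)^2\le\sum_{i\le n-k_0}\frac{f_{k_0+i}^2}{(t_s-\mu_i)^2}\le C\lambda v_s^2. \tag{25}$$

We use these bounds at two values of $s$. The hypothesis of the theorem says that $N(\lambda^{-1/2})\to\infty$. By (5), we can choose $\eta\ll\lambda^{-1/2}$ with $N(\eta)\to\infty$. Define $\zeta$ by $v_\zeta=\eta$. Since $v_\eta\ll\eta$, we have $\zeta<\eta$ for large $n$. By (15),

$$\Theta^{-1}-M_s=-\operatorname{diag}(\epsilon_a)+O_P(\eta)\qquad(s=\zeta,\eta). \tag{26}$$

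The matrix $H=G_\zeta-G_\eta$ is positive semidefinite. It satisfies $\operatorname{tr}H=O_P(\eta)$ by (15), and $\|H\|_F\ge\eta-v_\eta$. So, for large $n$,

$$\|G_\zeta\|\ge\|H\|\ge\|H\|_F^2/\operatorname{tr}H\ge\eta^2/(2\operatorname{tr}H). \tag{27}$$

Fix $L$ so that the event $\mathcal F=\{\operatorname{tr}H\le L\eta\}$ has probability at least $1/2$. This event depends only on $B$, and on it $\|G_\zeta\|\ge\eta/(2L)$.

For any sequence $s\ge\eta$, (17) gives $\operatorname{tr}(G_sG_\zeta)\le\|G_s\|\operatorname{tr}H+v_sv_\eta=o_P(v_s\eta)$. By Markov's inequality given $B$,

$$\operatorname{tr}(Z^TG_sG_\zeta Z)=o_P(v_s\eta). \tag{28}$$

**Case 1: $0\le\nu<\infty$.** Let $s\in\{\zeta,\eta\}$ and $z=z_{k_0}$. By (26), the last row of the equation for $\psi_s$ gives $\lambda/\|\psi_s\|^2\le\nu^2/b_{k_0}^2+o_P(1)$. In particular $\|\psi_s\|\to\infty$ in probability. The other rows and (12) give $\psi_s/\|\psi_s\|=\pm e_{k_0}+o_P(1)$. Hence $x_s/\|\psi_s\|=\pm G_sz+o_P(v_s)$. From (24) and (25) we obtain, on $\mathcal M$,

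$$\|(I-u_{k_0}u_{k_0}^T)G_sz\|^2\le\{C\nu^2+o_P(1)\}v_s^2. \tag{29}$$

Note also that $\|G_\zeta z\|\ge|\xi|\,\|G_\zeta\|$, where $\xi\sim N(0,1)$ is the last coordinate of $\xi_1$.

Suppose first that $\nu=0$. By (17) and (27), $v_s/\|G_sz\|=O_P(1)$ for both values of $s$. By (29), on $\mathcal M$ the unit vectors along $G_\eta z$ and $G_\zeta z$ are both within $o_P(1)$ of $\pm u_{k_0}$. By (28), their inner product is $o_P(1)$. Hence $P(\mathcal M)\to0$.

Suppose next that $\nu>0$. Then $\epsilon\gg\eta$, so (19) applies. Together with (28) it gives

$$|u_{k_0}^TG_\zeta z|\le\|\alpha\|\operatorname{tr}(Z^TG_{\epsilon/2}G_\zeta Z)=o_P(\eta).$$

Now (29) at $s=\zeta$ shows that $\xi^2\le4CL^2\nu^2+o_P(1)$ on $\mathcal M\cap\mathcal F$. Since $\xi$ is standard normal and independent of $\mathcal F$, we get $\limsup P(\mathcal M)<1$.

**Case 2: $-\infty\le\nu<0$.** Here all $|\epsilon_a|$ are at least $c\lambda^{-1/2}\gg\eta$. By (26),

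$$(\Theta^{-1}-M_\zeta)^{-1}=-\{I+o_P(1)\}\operatorname{diag}(1/\epsilon_a).$$

This matrix and the vector $\psi_\zeta$ therefore have norm at most $C\sqrt\lambda$ w.h.p. By (13), exactly $k_0-1$ eigenvalues of $K$ exceed $t_\zeta$ w.h.p. The largest eigenvalue of $(t_\zeta I-K)^{-1}$ is then $1/(t_\zeta-\ell_{k_0})$, and (14) gives

$$\frac1{t_\zeta-\ell_{k_0}}=\|G_\zeta\|+O_P(\eta^2\sqrt\lambda)=\|G_\zeta\|+o_P(\eta).$$

The eigenvalues of $H$ are ordered like those of $B$, so on $\mathcal F$ the $i$th is at most $L\eta/i$. Put $T=\sum_i\|\xi_i\|^2/i^2$. On $\mathcal F$ we then have $\|G_\zeta Z\|_F\le\|HZ\|_F+\|G_\eta Z\|_F\le L\eta\sqrt T+o_P(\eta)$, and hence

$$|f_{k_0}|\le(t_\zeta-\ell_{k_0})\|x_\zeta\|\le C\sqrt\lambda\,\{\sqrt T+o_P(1)\}.$$

The variable $T$ is independent of $\mathcal F$. For each $\delta>0$, $P(T\le\delta)$ is bounded away from zero in $n$: control the tail of the series by Markov's inequality, and require the finitely many other terms to be small. For small $\delta$, the event $\mathcal F\cap\{T\le\delta\}$ is asymptotically incompatible with $f_{k_0}^2\ge c\lambda$. Again $\limsup P(\mathcal M)<1$.

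Thus 2 implies 3. Finally, (5) gives $D(\lambda^{-1/2})\ge n\lambda^{-1/2}$, so the hypothesis of the theorem holds whenever $\lambda\ll n^{2/3}$. $\square$

## Appendix D: Proof of Theorem 4.2

Since $\theta_{k_0}\to1$, the gap condition gives $1-\theta_j\ge c$ for $j>k_0$. Then (2) implies $p\ge cn$ and $D'(0)=2\sum_{j>k_0}\theta_j^2/(1-\theta_j)^3\le Cn$. Thus $D(s)\asymp ns$ and $N(s)\asymp ns^3$.

Fix $A$ with $P(W>A)<\delta/2$. All statements below hold on $\{W\le A\}$, outside an event of probability tending to zero. Put $S(J)=\sum_{j=k_0}^Jf_j^2$.

We first bound $S$ from above. Choose $\eta$ with $\max(|\epsilon|,n^{-1/3})\ll\eta\ll\lambda^{-1/2}$. The events $\mathcal E_s$, $s=2^i\eta<1$, $i\ge0$, hold together w.h.p. Apply Lemma B.2 at the smallest such $s\le s_0$ with $J\le N(s)/(8A)^2$. Either $s=\eta$ or $ns^3\le CJ$. If there is no such $s$, then $J\ge cn$ and $S(J)\le Cn$. In every case,

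$$S(J)\le Cn\eta+Cn^{2/3}J^{1/3}. \tag{30}$$

Next we find a model with a large weight. Let $s=h\lambda^{-1/2}$, with $h\in(0,1)$ fixed. Until $h$ is chosen, the constants do not depend on it. By (15), the last row of $\Theta^{-1}-M_s$ has norm at most $2s$. Thus (23) and (17) give $\|\psi_s\|\ge c/s$ and

$$\sum_j\frac{f_j^2}{(t_s-\ell_j)^2}=\|x_s\|^2\ge\frac{cv_s^2}{s^2}. \tag{31}$$

By (24), the terms with $j<k_0$ are negligible. For $j>2k_0$, interlacing gives $(t_s-\ell_j)^{-2}\le v_s^2/(j-k_0)\le2v_s^2/j$. Summing (30) over dyadic blocks, for $J\ge n\eta^3$,

$$\sum_{j>J}\frac{f_j^2}{(t_s-\ell_j)^2}\le Cv_s^2(n/J)^{2/3}.$$

Take $J=\lceil C_2ns^3\rceil$ with $C_2$ large. Then the terms with $k_0\le j\le J$ account for at least half of the lower bound in (31). For these terms, (13), (15) and (16) give $t_s-\ell_j\ge t_s-t_{s/2}\ge cs/v_s^2$. Therefore $S(J)\ge c/v_s^2\ge cns$.

Since $J=o(n)$, (20) applies and gives

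$$\log\frac{R(J)}{R(k_0-1)}\ge(ch-2C_2h^3)\frac n{\sqrt\lambda}.$$

Choose $h$ so that the coefficient on the right is positive, and call it $3c_2$.

Finally, let $k=xn\lambda^{-3/2}\le\min(p,n/2)$. By (20), (30) and $\lambda\ll n/\sqrt\lambda$, uniformly in $k$,

$$\log\frac{R(k)}{R(k_0-1)}\le\{Cx^{1/3}-x/4+o(1)\}\frac n{\sqrt\lambda}.$$

This also covers $k<k_0$, where the left side is at most $k_0\lambda$. The right side is at most $c_2n/\sqrt\lambda$ when $x$ lies outside a suitable interval $[c_1,C_1]$. Together with the last claim of Lemma C.1, this bounds the fiducial probability outside that range by $(n+1)\exp(-2c_2n/\sqrt\lambda)$. Since $n/\sqrt\lambda\gg\log n$, decreasing $c_1$ if necessary completes the proof. $\square$

## Appendix E: Proof of Theorem 4.3

If $\lambda\asymp n^{2/3}$ and $n^{1/3}\epsilon\to+\infty$, then $\epsilon\sqrt\lambda\to+\infty$ and $D(\epsilon)\ge n\epsilon\gg\lambda$. Consistency follows from (22).

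For the converse, note that any margin in $(0,1)$ can be realized. Choose the eigenvalues after the $k_0$th freely, put $\theta_{k_0}=\tau/(1-\epsilon)$, and take the earlier eigenvalues large enough for (3). All the preceding proofs apply along subsequences. If $\lambda\asymp n^{2/3}$ fails, one of two cases holds along a subsequence.

**Case 1: $\lambda\ll n^{2/3}$.** Take $\epsilon=\lambda^{-1/2}\gg n^{-1/3}$. By Theorem 4.1, $r$ is not consistent.

**Case 2: $\lambda\gg n^{2/3}$.** Take $p=n+k_0$ and $\theta_{k_0+1}=\dots=\theta_p$, so that $D(s)=4ns/(1+s)^2$. Choose $\epsilon\to0$ with $n^{-1/3}\ll\epsilon\ll\lambda/n$. By (6), $f_{k_0}^2=O_P(n\epsilon)=o_P(\lambda)$. Then (20) gives $R(k_0)/R(k_0-1)\to0$ in probability.

It remains to prove the last assertion. A penalty that worked for all sequences with $\liminf n^{1/3}\epsilon\ge A$ would satisfy $\lambda\asymp n^{2/3}$, by what was just shown. Take $p=k_0+1$ and $\epsilon=An^{-1/3}$. Then $D(s)\ge n-s^{-2}$, so $D(\lambda^{-1/2})\ge n-\lambda\gg\lambda$ and Theorem 4.1 applies. Since $\epsilon\sqrt\lambda$ is bounded, $r$ is not consistent. $\square$
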